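\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Weak}{$\mathcal{G}$-\textsc{Weak-Rec}}
\newcommand{\Strong}{$\mathcal{G}$-\textsc{Strong-Rec}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Graph Reconstruction in the Congested Clique:\\ A Proof by Adding Edge Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the congested clique, each of $n$ nodes knows its neighbors in a graph $G$ and, in each round, sends a short message to every other node. Let $\cG$ be any set of labeled graphs and let $\cG_n$ be the set of its $n$-node members. Montealegre, Perez-Salazar, Rapaport and Todinca proved that all nodes can learn any $G\in\cG$ in two deterministic rounds with messages of $\cO(\log|\cG_n|/n+\log n)$ bits. With either a third round or private coins, the nodes can also reject the graphs outside $\cG$.

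We give a short proof of the whole theorem. We label the possible edges with bit strings whose sum identifies each graph of $\cG_n$, and let node $j$ add up the $j$-th block of this sum. The proof uses no error correcting codes, polynomials or primes, and it replaces the term $\log n$ by a constant in both deterministic statements. As complements, we derive the one-round upper bounds of the same authors in a similar way, and show that for some classes rejection at this bandwidth does require the third round or the coins.
\end{abstract}

\section{Introduction}

The \emph{congested clique}~\cite{LPPP} is a model of distributed computing in which the only scarce resource is the capacity of the links. It has $n$ nodes, named $1,\dots,n$. The input is a graph $G$ on these nodes, and node $i$ starts out knowing $n$, $i$ and its own neighbors in $G$. In each synchronous round, every node sends a $b$-bit message to every other node, and different recipients may get different messages. The number $b$ is the \emph{bandwidth}, and an algorithm with $R$ rounds has \emph{cost} $Rb$. Local computation is unrestricted. In a \emph{private-coin} algorithm each node has its own random bits. Such an algorithm succeeds \emph{with high probability} (whp) if its worst-case error probability tends to $0$ as $n$ grows.

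Fix a set $\cG$ of labeled graphs, known to all nodes, and write $\cG_n$ for the set of its members with vertex set $[n]=\{1,\dots,n\}$. Montealegre, Perez-Salazar, Rapaport and Todinca~\cite{MPRT} studied two versions of the \emph{reconstruction problem}.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\Weak. Under the promise that $G\in\cG$, every node must output $G$.

\medskip
\Strong. The graph $G$ is arbitrary. Every node must output $G$ if $G\in\cG$, and must reject if $G\notin\cG$.
}}
\end{center}

Counting its input, a node sees at most $n(Rb+1)$ bits. A deterministic algorithm for either problem therefore has cost at least $\log|\cG_n|/n-1$. The main theorem of~\cite{MPRT} (Theorem~2 there) says that this bound is essentially attained. For every $\cG$, bandwidth $\cO(\log|\cG_n|/n+\log n)$ suffices to solve {\Weak} deterministically in two rounds, {\Strong} deterministically in three rounds, and {\Strong} whp in two rounds with private coins.

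\subsection{Our Results}

In Section~\ref{sec:two} we give a new proof of all three statements. The idea is to hash the whole graph to about $2\log|\cG_n|$ bits with an \emph{additive} hash function. Each node can then compute its own summand alone. What remains is to add $n$ bit strings, and the clique does this in two rounds.

The proof is self-contained and needs only the elementary Lemma~\ref{lem:sum}. It gives the explicit bandwidth
$$\lfloor 2\log|\cG_n|/n\rfloor+1$$
for both deterministic algorithms, which is a constant when $|\cG_n|=2^{\cO(n)}$. The private-coin algorithm uses $t$ more bits and has one-sided error at most $2^{-t}$.

The next two sections are complements, and the main proof does not depend on them. In Section~\ref{sec:one} we recover the one-round upper bounds of~\cite{MPRT}, both for hereditary classes and for arbitrary sets of graphs. In the second case we save a factor $\sqrt{\log n}$ in the leading term.

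In Section~\ref{sec:tight} we show that the three statements cannot be merged into one. For some class with $|\cG_n|=2^{\cO(n\log n)}$, every two-round deterministic algorithm for {\Strong} needs bandwidth $\Omega(n^{1/3})$. This gives a negative answer to the first question in the discussion section of~\cite{MPRT}.

\subsection{Related Work}

The closest work is~\cite{MPRT}, which contains the only earlier proof of the theorem that we know. Our theorem numbers and comparisons refer to its arXiv version; we have not seen the full text of the conference and journal versions. The theorem has since been used as a black box in the Byzantine congested clique~\cite{CMR}.

The proof in~\cite{MPRT} hashes the rows of a matrix separately. Since two adjacency matrices may differ in just two rows, it must first spread out their difference. It uses a Reed--Solomon code to extend each adjacency matrix to a symmetric matrix of order $2n$, and shows that distinct extended matrices differ in more than $n$ rows. It then takes a polynomial fingerprint of each row over a second prime field. A third prime is used for the randomized verification.

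We keep the outline of that proof: find an injective hash function by a union bound, decode a candidate graph, and verify it. We also keep its one-bit third round. The change is that every bit of our hash depends on the whole graph, so there is no difference to spread out. The code, the extended matrix, its distance property and the polynomial fingerprints all become unnecessary.

The tools we use instead are classical. Hashing a set by adding random labels goes back to Zobrist~\cite{Zob} and to Carter and Wegman~\cite{CW}. Adding linear hashes computed by separate parties is an idea of K\"orner and Marton~\cite{KM}. It also underlies the graph sketches of Ahn, Guha and McGregor~\cite{AGM}, which have been used in clique models to find spanning trees and to recover small edge sets~\cite{HPPSS,GP,Now}. Adding vectors block by block is known in parallel computing as a reduce-scatter followed by an all-gather~\cite{TRG}. Our randomized verification is Freivalds' test~\cite{Fre} applied to adjacency matrices. Our contribution to the main theorem is the observation that these tools prove it directly.

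\section{Preliminaries}

\subsection{Notation}

Graphs are simple and undirected, and logarithms are in base $2$. We write $E(G)$ for the edge set of $G$ and $N_G(i)$ for the neighborhood of $i$. A \emph{class} is a set of graphs closed under isomorphism, and it is \emph{hereditary} if it is also closed under deleting vertices. A node \emph{broadcasts} a message if it sends it to all other nodes. We assume that $n\ge2$ and $\cG_n\neq\emptyset$, since otherwise no communication is needed.

\subsection{Sums of Labels}

We add bit strings by bitwise exclusive or, written $\oplus$. A \emph{labeling} of a finite set $U$ is a map $w:U\to\{0,1\}^m$. For $A\subseteq U$ we put $w(A)=\bigoplus_{u\in A}w(u)$, the empty sum being the zero string.

\begin{lemma}\label{lem:sum}
Let $A$ and $B$ be distinct subsets of $U$. If the labels $w(u)\in\{0,1\}^m$ are uniform and independent, then $\Pr(w(A)=w(B))=2^{-m}$.
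\end{lemma}

\begin{proof}
Take an element $u$ that lies in exactly one of the two sets, and fix all the other labels. Exactly one of the $2^m$ values of $w(u)$ makes the two sums equal.
\end{proof}

\section{Reconstructing Any Set of Graphs in Two Rounds}\label{sec:two}

The following theorem, with $t=\lceil\log n\rceil$, contains Theorem~2 of~\cite{MPRT}.

\begin{theorem}\label{thm:main}
Let $\cG$ be any set of graphs and let $b=\lfloor 2\log|\cG_n|/n\rfloor+1$. In the congested clique:
\begin{itemize}
\item[1)] {\Weak} has a two-round deterministic algorithm with bandwidth $b$.
\item[2)] {\Strong} has a three-round deterministic algorithm with bandwidth $b$.
\item[3)] For every integer $t\geq1$, {\Strong} has a two-round private-coin algorithm with bandwidth $b+t$. It never errs if $G\in\cG$, and errs with probability at most $2^{-t}$ if $G\notin\cG$.
\end{itemize}
\end{theorem}

\begin{proof}
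Give each of the $\binom n2$ possible edges an independent uniform label of $nb$ bits. By Lemma~\ref{lem:sum}, the probability that the edge sets of some two distinct graphs of $\cG_n$ have the same sum is at most $|\cG_n|^2\,2^{-nb}<1$. So there is a labeling $w$ for which
$$H\mapsto w(E(H))\quad\text{is injective on }\cG_n.$$
All nodes use the lexicographically first such $w$. It depends only on $\cG_n$, so they find it without communication or coins. They then run Algorithm~\ref{alg:sum}.

\medskip
\begin{algorithm}[H]
\caption{Computing $w(E(G))$. Instructions for node $i$}\label{alg:sum}
Compute the sum $y_i$ of the labels of the edges $\{i,k\}\in E(G)$ with $k>i$\;
Cut $y_i$ into $n$ blocks $y_{i,1},\dots,y_{i,n}$ of $b$ bits each\;
\textbf{Round 1:} send $y_{i,j}$ to node $j$, for each $j\ne i$\;
\textbf{Round 2:} broadcast $z_i=y_{1,i}\oplus\dots\oplus y_{n,i}$\;
\end{algorithm}
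\medskip

Each edge of $G$ is counted once, by its smaller endpoint. Hence after two rounds every node knows the string
$$(z_1,\dots,z_n)=y_1\oplus\dots\oplus y_n=w(E(G)).$$
At most one graph $H\in\cG_n$ has this sum, and we call it the \emph{candidate}. If $G\in\cG$, the candidate is $G$. If $G\notin\cG$, then either there is no candidate, or $N_H(i)\neq N_G(i)$ for some node $i$.

\medskip
1) Every node outputs the candidate.

\medskip
2) If there is no candidate, all nodes reject. Otherwise, in a third round, each node $i$ broadcasts one bit telling whether $N_H(i)=N_G(i)$. The nodes output $H$ if all the answers are yes, and reject otherwise.

\medskip
3) Each node $i$ draws a uniform label $r(i)\in\{0,1\}^t$ and appends it to its messages in Round~1. Now all nodes know the labeling $r$, and node $i$ appends $r(N_G(i))$ to its message in Round~2. The nodes output the candidate $H$ if it exists and $r(N_H(i))=r(N_G(i))$ for all $i$. Otherwise they reject.

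An error can occur only if $H$ exists and $H\neq G$. In that case fix $i$ with $N_H(i)\ne N_G(i)$. Since $H$ does not depend on $r$, Lemma~\ref{lem:sum} shows that the test for this $i$ is passed with probability $2^{-t}$.
\end{proof}

\section{The One-Round Case}\label{sec:one}

Sums of labels also give Theorems~1 and~3 of~\cite{MPRT}, by a single argument. We group the possible collisions according to the set of nodes whose inputs differ, as in Theorem~1 of~\cite{MPRT} and in Cover's proof of the Slepian--Wolf theorem~\cite{Cov}. Additivity lets us count differences of graphs instead of pairs of graphs.

\begin{theorem}\label{thm:one}
Let $\cG$ be a set of graphs and let $\beta=\sqrt{\log|\cG_n|}$. If $\cG$ is a hereditary class, we may instead take $\beta=2\max_{k\in[n]}(\log|\cG_k|)/k$. With bandwidth $\cO(\beta+\log n)$, and using only broadcasts:
\begin{itemize}
\item[1)] {\Weak} has a one-round deterministic algorithm.
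\item[2)] {\Strong} has a two-round deterministic algorithm.
\item[3)] {\Strong} has a one-round private-coin algorithm with error at most $1/n$.
\end{itemize}
\end{theorem}

\begin{proof}
A \emph{difference} is a graph $D$ on $[n]$ with $E(D)=E(F)\mathbin{\triangle}E(H)$ for some distinct $F,H\in\cG_n$. Its \emph{support} is its set of non-isolated vertices. We claim that a set $S$ of $s\geq 1$ vertices is the support of at most $2^{\beta s}$ differences. For any $\cG$, the number of these differences is at most $2^x$, where
$$x=\min\{2\log|\cG_n|,\ s^2/2\}\le s\sqrt{\log|\cG_n|},$$
because a minimum is at most the geometric mean. For a hereditary class, such a difference is determined by the subgraphs that $F$ and $H$ induce on $S$, so the number is at most $|\cG_s|^2$. This proves the claim.

Let $m=\lceil\beta+\log n\rceil+1$, and take independent uniform labelings $w_1,\dots,w_n:[n]\to\{0,1\}^m$. Node $i$ will broadcast $w_i(N_G(i))$. Two graphs with difference $D$ produce the same messages exactly when $w_i(N_D(i))=0$ for all $i$. By Lemma~\ref{lem:sum}, this has probability $2^{-ms}$ if the support of $D$ has size $s$. Since
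$$\sum_{s=1}^n n^s\,2^{\beta s}\,2^{-ms}\le\sum_{s=1}^n2^{-s}<1,$$
some choice of labelings separates all the graphs of $\cG_n$. The nodes use the first such choice, so at most one candidate $H\in\cG_n$ agrees with the messages. This proves 1). The one-bit verification round of Theorem~\ref{thm:main} then gives 2).

For 3) we verify the candidate with a standard polynomial fingerprint, as in~\cite{MPRT}. Node $i$ also broadcasts a uniform element $a_i$ of the field of size $2^{\lceil2\log n\rceil}$, together with $\sum_{k\in N_G(i)}a_i^k$. The nodes output $H$ if it exists and yields the same $n$ sums, and reject otherwise. If $N_H(i)\neq N_G(i)$, then the $i$-th sums agree only when $a_i$ is a root of a fixed nonzero polynomial of degree at most $n$. This has probability at most $n/n^2$.
\end{proof}

\section{Tightness of the Number of Rounds}\label{sec:tight}

A two-round deterministic algorithm for {\Strong} with bandwidth $\cO(\log|\cG_n|/n+\log n)$ would imply all three parts of the theorem of~\cite{MPRT} at once. We show that in general there is none. The argument extends the one-round counting argument of~\cite[Theorem~5]{MPRT}; see also~\cite{KS} for counting algorithms in this model. The new step is to confine the edges to few vertices, so that the second round also has a short description.

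\begin{theorem}\label{thm:lower}
There is a class $\cG$ with $|\cG_n|\le 2^n\,n!$ such that, for all large $n$, every two-round deterministic algorithm for {\Strong} has bandwidth greater than $n^{1/3}/5$.
\end{theorem}

\begin{proof}
Let $n$ be large, and put $b=\lfloor n^{1/3}/5\rfloor$, $k=\lceil n^{2/3}\rceil$ and $M=2^n$. Let $\mathcal U$ be the set of graphs on $[n]$ whose edges all lie inside $[k]$. Call a sequence $(H_1,\dots,H_M)\in\mathcal U^M$ \emph{easy} if, for some set of graphs containing all its terms, strong reconstruction on $n$ nodes has a two-round deterministic algorithm with bandwidth $b$. (Shorter messages can be padded.) We show that an easy sequence has a short description.

Fix such an algorithm and consider only inputs from $\mathcal U$. The nodes outside $[k]$ are isolated, so their first-round messages are constant. Hence every message is a function of at most $k+kb\le n/2$ bits: the neighborhood of its sender and, in the second round, the messages that the sender received from $[k]$. The tables of all these functions, written in a fixed order, take at most $2n^2b\,2^{n/2}\le M$ bits.

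Define the \emph{view} of a graph in $\mathcal U$ as the string of $2(n-1)b$ bits that node $n$ receives on that input. The tables determine all views. No other graph of $\mathcal U$ has the same view as $H_\ell$, since on that graph node $n$, which is isolated in both, would wrongly output $H_\ell$. So the sequence is determined by the tables and the views of its $M$ terms. It follows that there are at most $2^{M(1+2nb)}$ easy sequences.

There are $2^{M\binom k2}$ sequences in all, and for large $n$,
$$\binom k2>1+\tfrac25n^{4/3}\ge 1+2nb.$$
So some sequence is not easy. Let $\cG_n$ consist of all graphs on $[n]$ isomorphic to one of its terms. For the finitely many small $n$, let $\cG_n$ contain only the edgeless graph.
\end{proof}

\section{Discussion}

Two-round reconstruction comes down to two facts: $\cG_n$ has an injective additive hash of about $2\log|\cG_n|$ bits, and the clique can add $n$ strings of $nb$ bits in two rounds with bandwidth $b$. Like the algorithm of~\cite{MPRT}, ours uses exhaustive local search, both to choose the hash function and to find the candidate. Our hash function has a longer description than theirs, but it is never transmitted. It would be useful to know for which classes both searches can be replaced by polynomial-time computations.

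A second question concerns two-round deterministic algorithms for {\Strong}. For classes of size $2^{\cO(n\log n)}$, Theorems~\ref{thm:one} and~\ref{thm:lower} place the worst-case bandwidth between $\Omega(n^{1/3})$ and $\cO(\sqrt{n\log n})$. What is the right exponent?

\end{document}
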